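# Dimension-Free Decomposition of Stochastic Programs with Integer Recourse under Smooth Noise and Bounded Tender Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the global optimization of two-stage stochastic programs with arbitrary mixed-integer recourse and a polyhedral first stage. We assume that the right-hand side contains normal noise, that first-stage decisions shift this noise by at most $\rho\ge1$ standard deviations in Euclidean norm, and that the recourse cost has variance at most $\sigma^2$. Let $0<\varepsilon\le\rho\sigma$ and $\kappa=\rho^4\sigma^2/\varepsilon^2$. We show that an $\varepsilon$-optimal solution can be found with high probability from $e^{O(\kappa)}$ linear master problems, whatever the numbers of variables and constraints. The number of single-scenario recourse problems is $e^{O(\kappa)}$ times the dimension of the noise. Under the Gap Exponential Time Hypothesis, no algorithm improves the order of this exponent, even for simple integer recourse. For independent, identically distributed noise of finite variance and a deterministic technology matrix, we show that such dimension-free decompositions always exist if and only if the noise has an almost everywhere positive density with finite Fisher information.

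**Keywords:** Stochastic programming, integer recourse, global optimization, decomposition, approximation scheme.

## 1 Introduction

A two-stage stochastic program describes a decision taken in two steps. A plan $x$ is fixed while the data are uncertain, and a corrective action $y$, the *recourse*, is bought after they have been observed. The usual formulation is

$$v^*:=\inf_{x\in X}\big\{g(x):=c^Tx+\mathbb E[Q(x,\xi)]\big\},\tag{1}$$

where $\xi=(q,T,W,h)$ is random and

$$Q(x,\xi):=\inf_{y\in Y}\{q^Ty: Wy\ge h-Tx\}.\tag{2}$$

We consider sets $Y$ defined by linear inequalities and by integrality restrictions on some or all of the variables.

Ahmed and Shapiro [1] separate two obstacles to solving such problems.

1. *Integration.* The objective is a high-dimensional integral of an integer programming value function.
2. *Global optimization.* The objective is not convex, so being able to evaluate it does not suffice to minimize it.

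They remove the first obstacle by sampling, with a sample size roughly linear in the dimensions of the problem. For the second, they subdivide the range of the *tender* $Tx$ into regions on which the sampled recourse cost is constant. The number of these regions can be exponential in the number of rows of (2).

In this paper we show that noise in $h$ can remove this exponential dependence on dimension. Suppose that $h$ contains $m$-dimensional normal noise, that the tender ranges over a set of Euclidean radius $\rho\ge 1$ in units of this noise, and that the recourse cost has variance at most $\sigma^2$. For an additive accuracy $0<\varepsilon\le\rho\sigma$, the place of the dimension is taken by

$$\kappa:=\rho^4\sigma^2/\varepsilon^2.\tag{3}$$

We prove that $e^{O(\kappa)}$ convex regions suffice to make the expected recourse cost constant up to $\varepsilon$ (Theorem 1). Such regions can be found by solving single-scenario problems. For fixed $\kappa$ and polyhedral $X$, this gives a global method that is polynomial in all dimensions, apart from the calls to a second-stage solver (Theorem 3).

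The order $\kappa$ of the exponent is sharp (Theorem 4). We also determine which independent, identically distributed noises of finite variance have the same effect (Theorems 2 and 5). Section 6 draws consequences for large feasible sets and for multistage problems.

## 2 The Cell Decomposition Approach

We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants. Our assumptions are the following.

**(A1)** The set $X$ is compact and convex, and a point $x_0\in X$ is given.

**(A2)** The right-hand side of (2) has the form
$$h-Tx=\bar h+S(Z-A\chi),\qquad \chi:=B(x-x_0).$$
The matrix $B$ is deterministic, and $|\chi|\le\rho$ for all $x\in X$, where $\rho\ge1$. The noise $Z\in\mathbb R^m$ has iid components and is independent of $\zeta:=(q,W,\bar h,S,A)$. The matrix $A$ has operator norm at most one. Otherwise the distribution of $\zeta$ is arbitrary.

**(A3)** For each $x\in X$, the cost $Q(x,\xi)$ is almost surely finite and has variance at most $\sigma^2$.

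For example, let $T$ be deterministic and $h=h_0+\Sigma^{1/2}Z$, with $\Sigma$ positive definite and $h_0$ any random vector independent of $Z$. Then we may take $S=\Sigma^{1/2}$, $A=I$ and $B=\Sigma^{-1/2}T$. If $T=\Sigma=I$ and a budget $b\ge1$ is spread over $m$ locations, with $0\le x_j\le1$ and $\sum_jx_j\le b$, then $\rho=\sqrt b$ serves for every $m$.

Let $\mathcal X:=B(X-x_0)$, and define
$$f(z,\zeta):=\inf_{y\in Y}\{q^Ty:Wy\ge\bar h+Sz\},\qquad \Psi(\chi):=\mathbb E f(Z-A\chi,\zeta).$$
Then $g(x)=c^Tx+\Psi(\chi)$. One evaluation of $f$ is a *second-stage problem*. Our algorithms know $\rho$ and $\sigma$ and draw exact random samples. The positive results use only the measurability of $f$. They therefore also apply to the probability that the recourse cost exceeds a threshold, with $\sigma=1/2$.

An *$\varepsilon$-cell* is a closed convex subset of $\mathcal X$ on which $\sup\Psi-\inf\Psi\le\varepsilon$. Suppose that $(\varepsilon/2)$-cells $\mathcal C_1,\dots,\mathcal C_J$ cover $\mathcal X$. For each nonempty cell, let $x^j$ solve the *master problem*

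$$\min\{c^Tx:\ x\in X,\ B(x-x_0)\in\mathcal C_j\},\tag{4}$$

and let $\hat g_j$ estimate $g(x^j)$ within $\varepsilon/4$. Let $\hat v$ be the least estimate and $\hat x$ the corresponding point. If $x\in X$ belongs to cell $j$, then $\hat v\le g(x^j)+\varepsilon/4\le g(x)+3\varepsilon/4$. Hence

$$\hat v-3\varepsilon/4\le v^*\le g(\hat x)\le\hat v+\varepsilon/4.\tag{5}$$

Thus $\hat x$ is $\varepsilon$-optimal. For $\hat g_j$ we take the median of $O(\log(3J/\alpha))$ independent averages, each over $\lceil64\sigma^2/\varepsilon^2\rceil$ scenarios. By the inequalities of Chebyshev and Hoeffding, all estimates are then accurate with probability at least $1-\alpha/3$. Throughout, $0<\alpha<1/2$.

Three questions arise. (i) How many cells are needed? (ii) Can they be found by solving second-stage problems? (iii) Which noise distributions make their number independent of dimension?

For finitely many scenarios and pure integer recourse, exact subdivisions underlie the methods of [1, 2, 20], with worst-case size exponential in the dimension. The iteration bounds for nonconvex cutting plane methods in [23] are exponential in the state dimension, and parameterized algorithms such as [13] require small blocks. Sample size results [4, 10] do not address the cost of the optimization. Convex approximations [11, 17] are tractable, but for a given distribution they leave an error that cannot in general be made arbitrarily small. The algorithms of [22] require particular combinatorial structure. Smoothness of $\Psi$ alone does not help, since black-box global minimization of smooth functions is exponential in the dimension [15]. We know of no earlier method for general integer recourse that, for fixed $\kappa$, needs only polynomially many subproblems.

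Several ideas used below come from elsewhere. Gaussian smoothing is known to produce Hilbert–Schmidt second derivatives [9], and polynomials of fixed degree and bounded Frobenius norm can be optimized approximately by rank reduction [8]. Gradients of smoothed functions detect low-dimensional structure in [5], and the Gaussian width of a set of gradients is the complexity measure of [7]. Rust [19] uses bounded likelihood ratios to remove the state dimension from dynamic programs with finitely many actions. Our gradient estimator is a variant of the score function method [18]. Our covering argument is Talagrand's proof of the dual Sudakov inequality [12, Section 3.3]. The new step that connects these tools is inequality (9).

## 3 Analysis of the Number of Cells

### 3.1 Normal Noise

Let $Z$ be standard normal, with density $\varphi$. We construct a seminorm in which $\Psi$ is Lipschitz and in which $\mathcal X$ has dimension-free covering numbers.

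Take $\chi_0,\chi_1\in\mathcal X$, and put $d=\chi_1-\chi_0$ and $\chi_t=\chi_0+td$. The density $\varphi(z+A\chi_t)$, $0\le t\le1$, is at most $e^{|d|^2/8}$ times the sum of the densities at $t=0$ and $t=1$. So the second moment of $f(Z-A\chi_t,\zeta)$ is bounded in $t$. Differentiating the density and applying Fubini's theorem gives

$$\Psi(\chi_1)-\Psi(\chi_0)=-\int_0^1\mathbb E\big[f(Z-A\chi_t,\zeta)\langle Z,Ad\rangle\big]\,dt.\tag{6}$$

Since $\langle Z,Ad\rangle$ has mean zero and variance at most $|d|^2$, the function $\Psi$ is $\sigma$-Lipschitz.

We now split the noise into two halves. One half will absorb the shift $A\chi$, and the other will produce a direction. For $\chi\in\mathcal X$, let $\mathbb P_\chi$ denote the following experiment.

1. Draw $\zeta$ and an independent standard normal $Z'$, and put $z=Z'/\sqrt2-A\chi$.
2. Draw independent vectors $U_1,\dots,U_m$ with density $|u|^2\varphi(u)/m$.
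3. With $\Delta(u):=\frac12[f(z+u/\sqrt2,\zeta)-f(z-u/\sqrt2,\zeta)]$, set

$$V:=\sum_{i=1}^m\Delta(U_i)\frac{U_i}{|U_i|^2},\qquad\theta:=\frac{A^TV}{|V|},\tag{7}$$

where $\theta:=0$ if $V=0$.

The experiment requires $2m$ second-stage problems, and $|\theta|\le1$.

Let $Z''$ be another independent standard normal vector. Condition on $(z,\zeta)$, and let $\sigma^2(z,\zeta)$ be the variance of $f(z+Z''/\sqrt2,\zeta)$. The odd part of a function is orthogonal to its even part, so $\mathbb E\Delta(Z'')^2\le\sigma^2(z,\zeta)$. The conditional mean of $V$ is
$$\mathbb E[\Delta(Z'')Z'']=\mathbb E[f(z+Z''/\sqrt2,\zeta)Z''],$$
which has norm at most $\sigma(z,\zeta)$ by Bessel's inequality. Each of the $m$ independent terms of $V$ has conditional second moment $\mathbb E\Delta(Z'')^2/m$. Hence the conditional second moment of $V$ is at most $2\sigma^2(z,\zeta)$.

The vector $Z=(Z'+Z'')/\sqrt2$ is standard normal, and $z+Z''/\sqrt2=Z-A\chi$. Thus (A3) and the law of total variance give $\mathbb E_\chi|V|^2\le2\sigma^2$. Since $\mathbb E[Z''\mid Z]=Z/\sqrt2$ and $\langle V,Ad\rangle=|V|\langle\theta,d\rangle$, we obtain

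$$\big|\mathbb E[f(Z-A\chi,\zeta)\langle Z,Ad\rangle]\big|=\sqrt2\,\big|\mathbb E_\chi\langle V,Ad\rangle\big|\le2\sigma\big(\mathbb E_\chi\langle\theta,d\rangle^2\big)^{1/2}.\tag{8}$$

The direction $\theta$ is the same function of $(z,\zeta,U_1,\dots,U_m)$ for every $\chi$. The law of these variables under $\mathbb P_\chi$ has density $L=\exp(-2\langle z,A\chi\rangle-|A\chi|^2)$ with respect to their law under $\mathbb P_0$. Moreover, $\mathbb E_0L^a\le e^{a(a-1)\rho^2}$ for $a\ge1$. Put
$$p:=\lceil\rho^2\rceil+1\le3\rho^2.$$
Hölder's inequality with exponents $p/(p-1)$ and $p$ gives
$$\mathbb E_\chi\langle\theta,d\rangle^2\le e\,\big(\mathbb E_0\langle\theta,d\rangle^{2p}\big)^{1/p}.$$

For a probability measure $\lambda$ on the unit ball, define the seminorm
$$\|d\|_\lambda:=\Big(\int\langle\theta,d\rangle^{2p}\,d\lambda(\theta)\Big)^{1/(2p)}.$$
Let $\mu$ be the law of $\theta$ under $\mathbb P_0$. Then (6) and (8) yield

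$$|\Psi(\chi)-\Psi(\chi')|\le2\sqrt e\,\sigma\,\|\chi-\chi'\|_\mu\qquad\text{for all }\chi,\chi'\in\mathcal X.\tag{9}$$

Directions sampled at the single point $x_0$ therefore control $\Psi$ on the whole feasible set.

It remains to count. Fix any $\lambda$ as above and $r>0$. Let $G$ be standard normal in the space of $\chi$, and put $w=\eta G$ with $\eta=r/(2\sqrt p)$. We have $\mathbb E\|G\|_\lambda^{2p}\le(2p-1)!!\le p^p$, so $\mathbb P(\|w\|_\lambda\le r)\ge1/2$. For $|\chi|\le\rho$, a change of variables and the symmetry of the seminorm give

$$\begin{aligned}\mathbb P(\|w-\chi\|_\lambda\le r)&=e^{-|\chi|^2/(2\eta^2)}\,\mathbb E\big[\cosh(\langle G,\chi\rangle/\eta)\,\mathbf 1\{\|w\|_\lambda\le r\}\big]\\&\ge\pi(r):=\tfrac12e^{-2p\rho^2/r^2}.\end{aligned}\tag{10}$$

For points at pairwise distances greater than $2r$, these events are disjoint. A maximal set of such points in $\mathcal X$ therefore has at most $1/\pi(r)$ elements, and every point of $\mathcal X$ is within $2r$ of one of them.

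Now take $\lambda=\mu$ and $r=\varepsilon/(14\sigma)$. By (9), the balls of radius $2r$ meet $\mathcal X$ in $\varepsilon$-cells. We have proved the following.

**Theorem 1.** *Assume (A1)–(A3) with standard normal noise, and let $0<\varepsilon\le\rho\sigma$. Then $\mathcal X$ can be covered by at most $e^{C\kappa}$ $\varepsilon$-cells.*

### 3.2 General Independent Noise

Now let $A=I$, and let the components of $Z$ have common law $\nu$. Write $\nu_t$ for the law of $Z_1-t$. Call $\nu$ *regular* if it has a density $u^2$, where $u>0$ almost everywhere and $u$ has a weak derivative $u'\in L^2(\mathbb R)$. The last condition says that the Fisher information $\mathcal I=4\int(u')^2$ is finite.

Logistic, Laplace and Student distributions are regular. Uniform and discrete distributions are not. The same condition occurs in Shepp's theorem on translates of infinite product measures [21].

**Theorem 2.** *Assume (A1)–(A3) with $A=I$ and regular $\nu$, and let $\varepsilon>0$. There is a number $J$, depending only on $\nu$, $\rho$ and $\varepsilon/\sigma$, such that $\mathcal X$ is covered by $J$ $\varepsilon$-cells, each cut out by at most $J$ linear inequalities. For fixed $\nu$, $\rho$ and $\varepsilon/\sigma$, such cells can be computed with probability at least $1-\alpha$ from $\operatorname{poly}(m)\log(1/\alpha)$ second-stage problems.*

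*Proof.* All constants in this proof depend only on $\nu$, $\rho$ and $\varepsilon/\sigma$. Let $H(P,P')$ be the $L^2$ distance between the square roots of the densities of $P$ and $P'$. Recall that $H^2$ is subadditive over products and that $H^2\le\|P-P'\|_1\le2H$.

*Reduction to bounded costs.* Scale so that $\sigma=1$. The laws of $(Z-\chi,\zeta)$ and $(Z-\chi',\zeta)$ are at distance $H\le\sqrt{\mathcal I}\,|\chi-\chi'|/2$. The Cauchy–Schwarz inequality, applied to $f-\Psi(\chi)$, gives
$$|\Psi(\chi)-\Psi(\chi')|\le H\,\big(2+|\Psi(\chi)-\Psi(\chi')|\big).$$
Subdividing segments shows that $\Psi$ is $\sqrt{\mathcal I}$-Lipschitz.

Subtract from $f$ an estimate of $\Psi(0)$ with error at most one. Its second moment is then bounded by a constant throughout $\mathcal X$. Clipping at a sufficiently large constant level therefore changes $\Psi$ by at most $\varepsilon/4$. After rescaling and decreasing $\varepsilon$, we may assume $|f|\le1$. Write $f(z):=\mathbb Ef(z,\zeta)$.

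*Approximation of the shifted laws.* Put $\eta=\varepsilon/(16\rho)$. The score $2u'/u$ belongs to $L^2(\nu)$ and has mean zero. Choose a bounded step function $s_0$ of mean zero within $\eta$ of it in $L^2(\nu)$. In $L^2(\mathbb R)$ we have
$$u(\cdot+t)=u+tu'+o(t),\qquad u\sqrt{1+ts_0}=u+ts_0u/2+O(t^2).$$
So there is $t_0\in(0,1)$ such that, for $t\in\Omega_0:=[-t_0,t_0]$, the measure $(1+ts_0)\nu$ is a probability measure within Hellinger distance $\eta|t|$ of $\nu_t$.

Since $u>0$ almost everywhere, $d\nu_t/d\nu$ exists and depends continuously on $t$ in $L^1(\nu)$. Hence $\{t_0\le|t|\le\rho\}$ is a union of finitely many closed intervals $\Omega_1,\dots,\Omega_k$ with the following property. For each $i\ge1$ there is a bounded step function $s_i\ge-1$ of mean zero with $H(\nu_t,(1+s_i)\nu)\le\eta t_0$ for all $t\in\Omega_i$.

Let $\mathcal E\subset L^2(\nu)$ be the span of $s_0,\dots,s_k$. Given $\chi\in\mathcal X$, choose for each $j$ an interval $\Omega_i$ containing $\chi_j$. Set $a_j=\chi_js_0$ if $i=0$, and $a_j=s_i$ otherwise. Then $a=(a_1,\dots,a_m)\in\mathcal E^m$ satisfies $|a|\le R$ for a constant $R\ge\rho\|s_0\|$. Subadditivity of $H^2$ gives

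$$|\Psi(\chi)-F(a)|\le2\eta\rho=\varepsilon/8,\qquad F(a):=\mathbb E\Big[f(Z)\prod_j\big(1+a_j(Z_j)\big)\Big].\tag{11}$$

*The relevant directions.* Extend an orthonormal basis of $\mathcal E$ to an orthonormal basis $e_1,e_2,\dots$ of the mean-zero functions in $L^2(\nu)$. A *word* $\gamma$ is a set of pairs $(j,l)$ with distinct indices $j\le m$. Put
$$\hat f(\gamma):=\mathbb E\Big[f(Z)\prod_{(j,l)\in\gamma}e_l(Z_j)\Big].$$
Then $\sum_\gamma\hat f(\gamma)^2\le1$ and $F(a)=\sum_\gamma\hat f(\gamma)a^\gamma$, where $a^\gamma$ is the product of the coordinates of $a$ indexed by $\gamma$. Define a positive semidefinite form on $\mathcal E^m$ by
$$\Gamma(d):=\sum_\gamma2^{-|\gamma|}\Big(\sum_\iota\hat f(\gamma\cup\{\iota\})\,d_\iota\Big)^2,$$
where $\iota=(j,l)$ ranges over the coordinates whose index $j$ does not occur in $\gamma$.

The trace of $\Gamma$ is at most $\sum_\gamma|\gamma|2^{1-|\gamma|}\hat f(\gamma)^2\le1$. Also,
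$$\sum_\gamma2^{|\gamma|}(a^\gamma)^2=\prod_j(1+2\|a_j\|^2)\le e^{2R^2}.$$
Applying Cauchy–Schwarz to the directional derivative of $F$ therefore gives

$$|F(a)-F(a')|\le e^{R^2}\,\Gamma(a-a')^{1/2}\qquad\text{for }|a|,|a'|\le R.\tag{12}$$

The matrix entry of $\Gamma$ at $(j,l),(j',l')$ equals $\mathbb E[f(Z)f(\tilde Z)e_l(Z_j)e_{l'}(\tilde Z_{j'})]$. Here $\tilde Z$ is obtained from $Z$ by resampling coordinates $j$ and $j'$, and resampling each other coordinate independently with probability $1/2$. Using independent copies of $\zeta$ in the two factors, we can estimate these entries by averaging bounded random variables. For any constant $\delta\in(0,1)$, Hoeffding's inequality thus provides a symmetric $\hat\Gamma$ within $\delta$ of $\Gamma$ in operator norm, at the stated cost and confidence.

At most $1/\delta$ eigenvalues of $\hat\Gamma$ exceed $2\delta$. Let $\mathcal B$ be an orthonormal set of corresponding eigenvectors. Then

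$$\Gamma(d)\le2\sum_{\omega\in\mathcal B}\langle\omega,d\rangle^2+3\delta|d|^2.\tag{13}$$

Fix $\delta$ so that $2Re^{R^2}\sqrt{3\delta}\le\varepsilon/4$. By (11)–(13), it now suffices to make each $\langle\omega,a\rangle$, $\omega\in\mathcal B$, vary by at most a sufficiently small constant on each cell.

*The cells.* For $\beta>0$, let $\Lambda$ be the set of indices $j$ with $\|\omega_j\|>\beta$ for some $\omega\in\mathcal B$. It has at most $1/(\delta\beta^2)$ elements. With $b_j:=a_j-\chi_js_0$,
$$\langle\omega,a\rangle=\sum_j\langle\omega_j,s_0\rangle\chi_j+\sum_{j\in\Lambda}\langle\omega_j,b_j\rangle+\sum_{j\notin\Lambda}\langle\omega_j,b_j\rangle.$$
At most $\rho^2/t_0^2$ of the $b_j$ are nonzero, and each has norm at most $2R$. The last sum is therefore as small as required once $\beta$ is a small enough constant.

The first sum is a linear form in $\chi$ with values in $[-R,R]$. Define a cell by confining each of these linear forms to a short closed interval, and each $\chi_j$, $j\in\Lambda$, to a short closed subinterval of one $\Omega_i$. Use that $\Omega_i$ to define $a_j$ throughout the cell. Then $b_j$ is $\|s_0\|$-Lipschitz in $\chi_j$ on the cell, for each $j\in\Lambda$. A constant mesh thus controls the first two sums, and it produces a constant number of cells. ∎

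## 4 Solving the Problem

For regular noise, Theorem 2 and (5) already give an algorithm. For normal noise we now attain the exponent of Theorem 1. We replace $\mu$ by an empirical distribution and choose the centres of the cells at random.

Let $\ell$ be the piecewise linear interpolant of $t^{2p}$ at the integers. It is convex, and

$$t^{2p}\le\ell(t)\le(|t|+1)^{2p}.\tag{14}$$

**Initialization:** Set $\tau=\varepsilon/(40\sigma)$, $\delta=\tau/(2\rho)$, $r=\tau/6$, and
$$M=\Big\lceil\delta^{-4p}\big(1+\sqrt{2\log(3/\alpha)}\big)^2\Big\rceil,\qquad J=\Big\lceil\frac1{\pi(r)}\log\frac3{\alpha\pi(r)}\Big\rceil.$$

**Step 1:** Generate independent directions $\theta_1,\dots,\theta_M$ by (7), with $\chi=0$.

**Step 2:** Generate independent centres $w_1,\dots,w_J$, each distributed as $rG/(2\sqrt p)$.

**Step 3:** Let $a_{ij}(\chi)$ be an affine function within $\tau/2$ of $\langle\theta_i,\chi-w_j\rangle$ for $|\chi|\le\rho$, obtained by rounding coefficients to rationals. Define
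$$\mathcal C_j:=\Big\{\chi\in\mathcal X:\ \frac1M\sum_{i=1}^M\ell\big(a_{ij}(\chi)/\tau\big)\le2^{2p}\Big\}.$$

**Step 4:** Solve (4) for each cell. Estimate the objective at each solution as in Section 2, and return $\hat x$ and $\hat v$.

**Theorem 3.** *Assume (A1)–(A3) with standard normal noise, and let $0<\varepsilon\le\rho\sigma$. With probability at least $1-\alpha$ the output satisfies (5), so $\hat x$ is a global $\varepsilon$-optimal solution. The algorithm solves at most*
$$e^{C\kappa}\log(1/\alpha)\ \text{ master problems and }\ m\,e^{C\kappa}\log^2(1/\alpha)\ \text{ second-stage problems.}$$
*Each master problem adds at most $e^{C\kappa}\log^2(1/\alpha)$ variables and linear inequalities to the description of $X$. It is a linear program if $X$ is a polytope.*

*Proof.* Let $\hat\mu$ be the empirical distribution of the directions.

*The sampled seminorm.* The tensors $\theta_i^{\otimes2p}$ have Euclidean norm at most one. The distance between their average and their mean has expectation at most $M^{-1/2}$, and it changes by at most $2/M$ when one direction is replaced. By the bounded differences inequality, this distance is at most $\delta^{2p}$ with probability at least $1-\alpha/3$. Pairing with $d^{\otimes2p}$ and taking roots then gives

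$$\|d\|_\mu\le\|d\|_{\hat\mu}+\delta|d|\qquad\text{for all }d.\tag{15}$$

*Covering.* Condition on the directions and apply (10) with $\lambda=\hat\mu$. There is a set of at most $1/\pi(r)$ points of $\mathcal X$ such that every point of $\mathcal X$ is within $2r$ of one of them. Each of these points fails to have a centre within distance $r$ with probability at most $e^{-J\pi(r)}$. So, with probability at least $1-\alpha/3$, every $\chi\in\mathcal X$ satisfies $\|\chi-w_j\|_{\hat\mu}\le3r=\tau/2$ for some $j$. Minkowski's inequality and the upper bound in (14) then give $\chi\in\mathcal C_j$.

*Accuracy.* By the lower bound in (14), every $\chi\in\mathcal C_j$ satisfies $\|\chi-w_j\|_{\hat\mu}\le5\tau/2$. By (15), the diameter of $\mathcal C_j$ in $\|\cdot\|_\mu$ is at most $5\tau+2\rho\delta=6\tau$. By (9), $\Psi$ varies on $\mathcal C_j$ by at most $12\sqrt e\,\sigma\tau<\varepsilon/2$. The estimates in Step 4 fail with probability at most $\alpha/3$, so (5) follows.

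*Effort.* We have $\log(1/\pi(r))=O(\kappa)$. Since $\rho\sigma/\varepsilon\ge1$, we also have
$$4p\log(1/\delta)\le12\rho^2\log(80\rho\sigma/\varepsilon)=O(\kappa).$$
Thus $M,J\le e^{C\kappa}\log(1/\alpha)$. Step 1 solves $2mM$ second-stage problems, and Step 4 solves $O(J(1+\sigma^2/\varepsilon^2)\log(3J/\alpha))$. Finally, $\mathcal C_j$ is unchanged if $\ell$ is replaced by the maximum of its affine pieces on $[-2M-1,2M+1]$. So $M$ auxiliary variables and $O(M^2)$ inequalities describe it. ∎

## 5 Lower Bounds

Call $\Psi$ *$\varepsilon$-convex* on a convex set if it is uniformly within $\varepsilon$ of a convex function there. Every $\varepsilon$-cell has this property, so the bounds below apply to a wider class of subdivisions than we have used.

### 5.1 Normal Noise

We use the Gap Exponential Time Hypothesis (Gap-ETH) [6, 14] in its randomized, bounded occurrence form. It concerns 3-CNF formulas with $m$ variables, each occurring in at most $d_0$ clauses. It asserts that, for some constants $d_0$ and $\gamma>0$, distinguishing satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses requires randomized time $2^{\Omega(m)}$. For suitable constants, this problem is known to be NP-hard [3, 16].

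**Theorem 4.** *There is a constant $c_0>0$ for which the following statements hold for simple integer recourse under (A1)–(A3), with standard normal noise and polyhedral $X$.*

*(a) For all $\rho\ge1$, $\sigma>0$ and $0<\varepsilon\le\rho\sigma/2000$, there is an instance for which any cover of $\mathcal X$ by convex subsets on which $\Psi$ is $\varepsilon$-convex has at least $e^{c_0\kappa}$ members.*

*(b) Under Gap-ETH, for each fixed integer $\rho\ge1$, no randomized algorithm finds an $\varepsilon$-optimal solution, or $v^*$ within $\varepsilon$, in time $e^{c_0\kappa}$ times a polynomial in the input size.*

*Proof.* Let $m\ge\rho^2$, $a=\rho/\sqrt m$ and $X\subseteq[0,1]^m$. Consider
$$Q(x,\xi)=\min\Big\{\sum_jy_j:\ 10y_j\ge2+Z_j-ax_j,\ y\in\mathbb Z_+^m\Big\}.$$
Assumption (A2) holds with $B=aI$. The optimal $y_j$ satisfies $|y_j-\frac12|\le\frac12+|2+Z_j-ax_j|/10$, so its variance is less than one. Hence (A3) holds with $\sigma^2=m$.

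The expected cost is $\sum_j\psi(ax_j)$, where $\psi(t)=\sum_{k\ge0}\mathbb P(Z_1>t-2+10k)$. With $\varphi$ now the univariate normal density, for $0\le t\le1$ we have

$$\psi''(t)=\sum_{k\ge0}(t-2+10k)\,\varphi(t-2+10k)\le-\tfrac1{10}.\tag{16}$$

Indeed, the first term is at most $-2\varphi(2)<-0.107$, and the other terms sum to less than $10^{-10}$.

(a) Take $m=\lfloor10^{-6}\kappa\rfloor\ge\rho^2$ and $X=[0,1]^m$, and multiply the costs by $\sigma/\sqrt m$. Greedy selection and Hoeffding's inequality give at least $e^{m/8}$ vertices of the cube that pairwise differ in at least $m/4$ coordinates. By (16), the expected cost at the midpoint of two such vertices exceeds the average of their expected costs by at least
$$\frac\sigma{\sqrt m}\cdot\frac m4\cdot\frac{a^2}{80}=\frac{\sigma\rho^2}{320\sqrt m}>2\varepsilon.$$
No member of the cover can contain the tenders of both vertices.

(b) Take a formula as in the hypothesis. By padding and decreasing $\gamma$, assume that $m$ is a perfect square. Let $X$ be the usual linear relaxation of the formula, in which the literals of each clause sum to at least one. If $X$ is empty, the formula is unsatisfiable. Otherwise put $c_j=\psi(0)-\psi(a)$. By (16),
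$$g(x)-m\psi(0)\ge\frac{a^2}{20}\sum_jx_j(1-x_j),$$
and the left side vanishes at binary points. Thus $v^*=m\psi(0)$ for a satisfiable formula.

In the other case, round any $x\in X$ to a nearest binary point. Each of the at least $\gamma m$ violated clauses has a literal with value in $[1/3,1/2]$. So at least $\gamma m/d_0$ coordinates of $x$ lie in $[1/3,2/3]$, and
$$v^*\ge m\psi(0)+\frac{\gamma\rho^2}{90d_0}.$$
Accuracy $\varepsilon=\gamma\rho^2/(300d_0)$ distinguishes the two cases, even after rounding $c$ to sufficiently close rationals. An $\varepsilon$-optimal solution also does so, since $g$ can be evaluated to this precision in polynomial time. Here $\kappa=(300d_0/\gamma)^2m$, which proves the claim. ∎

### 5.2 Irregular Noise

The preceding reduction becomes much stronger for uniform noise. Let $Z_j$ be uniform on $[0,1/2]$, let $a=1/\sqrt m$, and use the rows $y_j\ge Z_j-a(x_j-1/2)$ with $c_j=a$. Then
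$$g(x)=m+a\sum_j\min\{x_j,1-x_j\},$$
and the two cases differ by at least $\gamma\sqrt m/(3d_0)$. Since we may take $\rho=1$ and $\sigma=\sqrt m$, the problem is NP-hard for a *fixed* value of $\kappa$.

We next show that, among laws of finite variance, the condition of Theorem 2 is exact.

**Theorem 5.** *Suppose that $\nu$ has finite variance and is not regular. Then there is $\rho\ge1$ with the following property. For every $J$, some pure integer recourse problem satisfies (A1)–(A3) with $A=I$ and $\sigma=1$, and every cover of its tender set by convex subsets on which $\Psi$ is $(1/4)$-convex has at least $J$ members.*

*Proof.* We first find $J$ points in a ball of fixed radius about the origin, and a Borel set $E$, with two properties. The probability $\mathbb P(Z-\chi\in E)$ is at least $0.99$ at each of the points. It is at most $0.01$ at some point of the segment between any two of them.

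Suppose first that $\nu_t$ is not absolutely continuous with respect to $\nu$ for some $t$. Choose $N_0$ with $\nu(N_0)=0<\nu_t(N_0)$. Since $\nu_t\ne\nu_{t/2}$, for large $k$ there is a set $E_0\subset\mathbb R^k$ with
$$\nu^{\otimes k}(E_0)=0,\qquad\nu_t^{\otimes k}(E_0)\ge0.99,\qquad\nu_{t/2}^{\otimes k}(E_0)\le0.005.$$
To obtain it, intersect the acceptance region of a consistent test of $\nu_t$ against $\nu_{t/2}$ with the event that some coordinate lies in $N_0$.

Use $J$ blocks of $k$ coordinates. Let the $i$th point equal $t$ on block $i$ and zero elsewhere, and let $E$ be the event that some block lies in $E_0$. The midpoints supply the second property. All points have norm $|t|\sqrt k$, which does not depend on $J$.

Otherwise all translates of $\nu$ are equivalent. Since $\int\nu_t(N_0)\,dt$ is the Lebesgue measure of $N_0$, the law $\nu$ has an almost everywhere positive density $u^2$. As $\nu$ is not regular, Plancherel's theorem and Fatou's lemma give
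$$\|u(\cdot+t)-u\|_2/|t|\to\infty\qquad\text{as }t\to0.$$
Consider the points $\chi^i=i(1,\dots,1)/(2J\sqrt m)$, $i=0,\dots,2J$, in the unit ball. The Hellinger affinity between the laws of $Z-\chi^i$ and $Z-\chi^{i'}$ is $(1-H(\nu,\nu_t)^2/2)^m$, where $t=(i-i')/(2J\sqrt m)$. For $i\ne i'$ it tends to zero as $m\to\infty$. For large $m$, some set $E$ therefore has probability at least $0.99$ for all even $i$ and at most $0.01$ for all odd $i$.

In either case only finitely many laws are involved. We can replace $E$ by a finite union $E'$ of closed rational boxes $[l_i,u_i]$, changing each of the relevant probabilities by at most $0.01$. Let $X$ be the convex hull of the points and the origin, let $\chi=x$, and take
$$f(z)=\min\Big\{y_0:\ \sum_{i\ge1}y_il_i-Ny_0\mathbf 1\le z\le\sum_{i\ge1}y_iu_i+Ny_0\mathbf 1,\ \sum_{i\ge1}y_i=1,\ y\ge0\text{ integer}\Big\}.$$
Then $f(z)=\lceil\operatorname{dist}_\infty(z,E')/N\rceil$. Since $\nu$ has finite variance, for large $N$ the function $f$ is within $0.05$ of $1-\mathbf 1_{E'}$ in $L^2$ under every feasible shift. So (A3) holds with $\sigma=1$.

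We have $\Psi\le0.1$ at the $J$ points and $\Psi\ge0.9$ somewhere between any two of them. Hence no member of the cover contains two of the points. ∎

## 6 Extensions

Throughout this section the noise is standard normal.

**Integer first-stage variables.** Suppose that only the points of a nonempty closed subset of $X$ are feasible, while (A1)–(A3) hold on $X$. The derivation of (5) remains valid when (4) is restricted to that subset. Theorem 3 thus holds for mixed-integer first stages, with deterministic mixed-integer master problems.

**Large feasible sets.** Drop the radius bound from (A2). Theorem 3 still applies to the neighbourhood $\{x\in X:|B(x-\bar x)|\le\rho\}$ of any incumbent $\bar x$, with one convex quadratic constraint in each master problem. Estimate $g(\bar x)$ within $\varepsilon/4$, and move to $\hat x$ if the estimated improvement exceeds $\varepsilon$. Use summable failure probabilities over the rounds. Each move gains at least $\varepsilon/2$, so there are at most $1+2(g(x_0)-v^*)/\varepsilon$ rounds. The final point is within $5\varepsilon/2$ of the minimum over its entire neighbourhood.

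A growth condition restores global optimality. Let $Q_{LP}$ and $g_{LP}$ be the recourse cost and the objective of the continuous relaxation, assumed finite. Suppose that on $X$
$$\operatorname{Var}(Q-Q_{LP})\le\sigma_0^2,\qquad g_{LP}(x)\ge g_{LP}(x_0)+\beta|\chi|^2$$
for some $\beta>0$. By (6), $g-g_{LP}$ is $\sigma_0$-Lipschitz in $\chi$. Every point at least as good as $x_0$ therefore has $|\chi|\le\sigma_0/\beta$. We apply the algorithm to $Q-Q_{LP}$ on this region and minimize $g_{LP}$ in the master problems, which are now convex stochastic programs. Theorem 3 holds with $\sigma=\sigma_0$ and $\rho=\max\{1,\sigma_0/\beta\}$, whatever the diameter of $X$.

**Several stages.** Consider $K$ stages with stagewise independent data and mixed-integer stage problems. Suppose that (A1)–(A3) hold at each stage, with $X$ a polytope containing the incoming states and $Q$ the true cost-to-go. Let $\varepsilon\le\sigma$.

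Working backwards, apply the algorithm with $c=0$ and accuracy $\varepsilon/K$. Replace the expected cost-to-go by $\min\{\hat g_j:\chi\in\mathcal C_j\}$. Each replacement adds a uniform error of at most $\varepsilon/K$, so the approximate costs-to-go have standard deviation at most $2\sigma$. Evaluating one of them requires one single-stage problem for each cell of the next stage. At any fixed confidence level, $m\,e^{O(K^2\kappa)}$ single-stage problems therefore yield a $2\varepsilon$-optimal first-stage decision.

## 7 Concluding Remarks

We have shown that, under normal noise, the exponential cost of globally optimizing an expected integer recourse function can be confined to the parameter $\rho^4\sigma^2/\varepsilon^2$. The order of this exponent is optimal for the number of cells and, under Gap-ETH, for the running time. For iid noise of finite variance and a deterministic tender, a dimension-free number of cells is guaranteed precisely when the noise is regular.

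The guarantees are additive, and they remove the dimension only when $\kappa$ stays bounded. Theorem 4 shows that this restriction cannot be dropped in general. The constants in Section 4 are too large for direct implementation, and we report no computations. It would be useful to learn whether the sampled directions (7) are effective branching directions in a method such as that of [2], where bounding would discard many cells.

## References

[1] S. Ahmed and A. Shapiro. The sample average approximation method for stochastic programs with integer recourse. Technical report, Georgia Institute of Technology, 2002.

[2] S. Ahmed, M. Tawarmalani, and N. V. Sahinidis. A finite branch-and-bound algorithm for two-stage stochastic integer programs. *Mathematical Programming*, 100:355–377, 2004.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

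[4] H. Cheng, Y. Zheng, M. Molinaro, and A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.

[5] A. De, E. Mossel, and J. Neeman. Is your function low-dimensional? In *Proceedings of COLT*, 2019.

[6] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[7] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28:1548–1596, 2018.

[8] W. Fernandez de la Vega, R. Kannan, M. Karpinski, and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. In *Proceedings of STOC*, 2005.

[9] L. Gross. Potential theory on Hilbert space. *Journal of Functional Analysis*, 1:123–181, 1967.

[10] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12:479–502, 2001.

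[11] A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245, 2026.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

[14] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*, 2017.

[15] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[17] W. Romeijnders, R. Schultz, M. H. van der Vlerk, and W. K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM Journal on Optimization*, 26:426–447, 2016.

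[18] R. Y. Rubinstein and A. Shapiro. Optimization of static simulation models by the score function method. *Mathematics and Computers in Simulation*, 32:373–392, 1990.

[19] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 65:487–516, 1997.

[20] R. Schultz, L. Stougie, and M. H. van der Vlerk. Solving stochastic programs with integer recourse by enumeration: A framework using Gröbner basis reductions. *Mathematical Programming*, 83:229–252, 1998.

[21] L. A. Shepp. Distinguishing a sequence of random variables from a translate of itself. *Annals of Mathematical Statistics*, 36:1107–1112, 1965.

[22] D. B. Shmoys and C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM*, 53:978–1012, 2006.

[23] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985, 2022.
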